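# Posterior Averaging Explores by Replaying Its Own Answers: $\sqrt T$ Regret in Linear Bandits and Pricing with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer pre-trained to predict the optimal action under the squared loss learns, at best, the posterior mean of that action. Wang et al. (2024) showed that this decision function can incur linear regret. We prove that the failure can be removed by changing how the function is prompted. Our procedure stores polylogarithmically many prefixes of the history and cycles through them. Every action is one of the function's own answers, up to a random perturbation of size $\eta>0$.

Suppose that contexts are i.i.d., observations are Gaussian and linear in a bounded parameter, and rewards are concave polynomials of the action, linear in the mean observation. Then for every prior the Bayesian regret is $O(\sqrt T\log^{5/2}(T/\eta)+\eta T)$, with explicit dependence on the dimensions. This covers linear bandits and contextual pricing with linear demand, and it allows $\eta=T^{-100}$. With the usual up-to-date prompt, every choice of $\eta$ has regret $\Omega(T^{2/3})$ for some prior. For two-point pricing priors, we also find the signal-to-noise threshold that separates linear from bounded regret under that prompt. All results concern the exact Bayes-optimal decision function.

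## 1 Introduction

Pre-trained transformers are increasingly used as decision makers: the model reads the history of an interaction and outputs the next action (Lee et al., 2023; Lin et al., 2023). When the training label is the optimal action, the ideal outcome of pre-training is a Bayes-optimal decision function $\texttt{Alg}^*$. The cross-entropy loss yields posterior sampling, whose regret has been studied extensively. For continuous actions such as prices, the squared loss is a natural choice, and it yields *posterior averaging*.

Wang et al. (2024, Proposition 4.3) give a linear bandit and a pricing problem on which posterior averaging repeats an uninformative action forever. They suggest that the random errors of a trained model supply the missing exploration, and they prove a regret bound to this effect for finite priors (Proposition 4.4). When errors of size $\eta$ are the only guaranteed source of information, that bound is of order $\eta^{-2}$. It therefore becomes vacuous as the errors vanish.

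We ask whether posterior averaging can explore using only its own answers. It can, provided that it keeps replaying the old ones. Our results are as follows.

- **Replaying prompts (Section 3).** We cycle through stored prompts instead of always using the latest history. In the linear-Gaussian model of Assumption 2.1, this gives $\tilde O(\sqrt T)$ Bayesian regret for every prior, given a perturbation of any inverse-polynomial size $\eta\le T^{-1/2}$. The dependence on $1/\eta$ drops from polynomial to polylogarithmic. The prior need not be finite or well separated, and the contexts need not be diverse.

- **Why replay works (Section 3.2).** After a non-adaptive batch of data, the regret of the posterior mean is controlled by how well the batch covers *the posterior mean itself*. The batch need not cover the optimal action. Our main technical step is a localized form of this statement.

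- **Why fresh prompts fail (Section 4).** With the latest history as the prompt, no value of $\eta$ guarantees regret below order $T^{2/3}$. For two crossing demand lines and $\eta=0$, a signal-to-noise ratio below $\chi^*\approx1.556$ gives linear regret. A ratio above it gives bounded regret for all but one prior weight.

Related work is discussed in Appendix A, examples in Appendix B, and all proofs are in Appendix C.

## 2 Problem Setup

### 2.1 Environment and regret

An environment $\gamma$ is drawn from a prior on $\Gamma\subset\mathbb R^p$. At time $t=1,\dots,T$, the agent sees a context $X_t$, takes an action $a_t\in\mathcal A\subset\mathbb R^d$, and observes $o_t$. The expected reward is $r_\gamma(X_t,a_t)$, and $a^*(x,\gamma)$ is a measurable maximizer of $r_\gamma(x,\cdot)$. The Bayesian regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\big[r_\gamma(X_t,a^*(X_t,\gamma))-r_\gamma(X_t,a_t)\big].$$

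Fix $q\ge1$. Let $v(a)\in\mathbb R^D$, with $D=\binom{d+q}{q}$, list the monomials in $a$ of degree at most $q$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|z|_M^2=z^\top Mz$.

**Assumption 2.1.** For some $B\ge2$:

1. The set $\mathcal A$ is compact and convex, and it contains an axis-parallel cube $\mathcal U$ of side $1/B$.
2. The contexts are i.i.d. and independent of $\gamma$.
3. The observation is $o_t=\Phi(X_t,a_t)^\top\gamma+\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors.
4. The reward is $r_\gamma(x,a)=\langle\gamma,\psi(x,a)\rangle$, where
$$\psi(x,a)=\Phi(x,a)c(x,a)=M(x)v(a),\qquad |c(x,a)|\le1.$$
For every $x$ and $\gamma\in\Gamma$, it is concave on $\mathcal A$ with values in $[-1,1]$.
5. The quantities $|\gamma|$, $\|M(x)\|$, $|v(a)|$ and $\|\nabla v(a)\|$ are at most $B$.

Condition 4 says that the reward is a polynomial in the action and a linear function of the mean observation. In pricing, for example, revenue is price times demand. Other noise levels and reward ranges are handled by rescaling.

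Our simplest procedure needs the regret to be comparable to the squared loss. This is a two-sided form of the surrogate property of Wang et al. (2024, Proposition B.2).

**Assumption 2.2 (used only in Theorem 3.1(b)).** There are $\rho\ge1$ and $\omega(x)\ge0$ such that, for every $x$ and every distribution $\mu$ on $\Gamma$, with $a^*=a^*(x,\gamma)$ and $\bar a=\mathbb E_\mu a^*$,
$$\omega(x)\,\mathbb E_\mu|a^*-\bar a|^2\le\mathbb E_\mu[r_\gamma(x,a^*)-r_\gamma(x,\bar a)]\le\rho\,\omega(x)\,\mathbb E_\mu|a^*-\bar a|^2 .$$

### 2.2 The decision function

A *prompt* is a prefix $P=(X_1,a_1,o_1,\dots,X_s,a_s,o_s)$ of the history. Under the squared loss, the Bayes-optimal decision function is
$$\texttt{Alg}^*(P,x)=\mathbb E[a^*(x,\gamma)\mid P].$$
This function is the same for all non-anticipating ways of choosing the actions in $P$.

An *answer with jitter $\eta$* is
$$(1-\eta)\,\texttt{Alg}^*(P,x)+\eta u,\qquad u\sim\mathrm{Unif}(\mathcal U),$$
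where $u$ is drawn afresh in each round. Some perturbation is necessary: in the examples of Wang et al. (2024), every unperturbed answer is the same uninformative action. We say that the agent uses *fresh prompts* if $P$ is always the whole history so far.

## 3 Replaying Prompts as an Algorithm

### 3.1 The procedure and its regret

Set
$$\Lambda=(BT)^5pD/\eta,\qquad L=\log\Lambda,\qquad K=\lceil50DL\rceil .$$

> **Algorithm 1 (plain replay).**
>
> For each epoch $n=1,2,4,\dots$ and each $k=1,\dots,K$, until time $T$:
>
> 1. Store the current history as the prompt $P_k$.
> 2. Run *sweep $k$*. It consists of slots $j=1,\dots,k$, each lasting $n$ rounds. In slot $j$, play
> $$A_j(X_t,u_t):=(1-\eta)\,\texttt{Alg}^*(P_j,X_t)+\eta u_t .$$

Without Assumption 2.2, an answer far from the earlier ones may be costly, so we try such answers less often. Within an epoch, for each $(x,u)$, put $v_k=v(A_k(x,u))$ and $N_1=\Lambda^{-10}I_D$. Define recursively
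$$\nu_k=|v_k|^2_{N_k^{-1}},\qquad w_k=\min\Big\{1,\max\big\{1/\nu_k,\sqrt{p/n}\big\}\Big\},\qquad N_{k+1}=N_k+w_kv_kv_k^\top. \tag{1}$$
Answer $k$ is *familiar* at $(x,u)$ if $\nu_k\le1$. At least half of the answers in an epoch are familiar (Lemma C.3).

> **Algorithm 2 (guarded replay).**
>
> Follow Algorithm 1, but in slot $j$ play $A_j(X_t,u_t)$ with probability $w_j(X_t,u_t)$. Otherwise play a *fallback*: a uniformly chosen answer of the previous epoch that is familiar at $(X_t,u_t)$. In the first epoch, the fallback is $A_1(X_t,u_t)$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $T\ge2$ and $\eta\in(0,1]$. There is an absolute constant $C$ such that the following hold for every prior on $\Gamma$.*

*(a) Guarded replay satisfies*
$$\mathrm{Regret}_T\le C\big(qpD\,L^{5/2}\sqrt T+B^4\eta T\big).$$

*(b) If Assumption 2.2 also holds, plain replay satisfies the same bound multiplied by $\rho$.*

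For inverse-polynomial $\eta\le T^{-1/2}$, the bound is $\tilde O(p\sqrt T)$ for single-product contextual pricing and $\tilde O(d^2\sqrt T)$ for linear bandits. No algorithm improves on the order $\sqrt T$ uniformly over priors (Lattimore and Szepesvári, 2020, Chapter 24). We do not claim that the dependence on dimension is optimal.

Both procedures use the observations only through $\texttt{Alg}^*$. They require no retraining, no posterior variance and no knowledge of the feature maps. They store at most $K(1+\log_2T)$ prompts.

The jitter does not do the exploring. When $\eta=T^{-100}$, the information it supplies directly is negligible. It only starts a displacement, which replay then amplifies.

### 3.2 Why replay explores

Consider a linear bandit, and let $m$ be the posterior mean of $a^*$. Suppose that the data contain an estimator $\hat\gamma$ with $\mathbb E[\hat\gamma\mid\gamma]=\gamma$. Conditioning first on $\gamma$ and then on the data gives
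$$\mathbb E\langle\gamma,a^*\rangle=\mathbb E\langle\hat\gamma,a^*\rangle=\mathbb E\langle\hat\gamma,m\rangle .$$
Hence
$$\mathbb E\langle\gamma,a^*-m\rangle=\mathbb E\langle\hat\gamma-\gamma,m\rangle. \tag{2}$$
The regret equals the estimation error at the model's own answer.

Under fresh prompts, the actions react to the noise and least squares is biased. Within a sweep the prompts are frozen, so this bias disappears. A sweep also covers all earlier answers of its epoch. This suggests a dichotomy: a new answer either has small regret or enlarges the set of answers, and the second case can occur only $O(DL)$ times per epoch.

Identity (2) alone does not prove the dichotomy. Its right side may be dominated by rare answers far outside the covered set, and discarding those answers destroys unbiasedness. Lemma C.2 resolves this difficulty. It bounds the regret by a derivative of the answer with respect to the observation noise. It then uses the fact that a posterior mean under Gaussian noise cannot oscillate often.

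## 4 The Decision Function under Fresh Prompts

Tuning the jitter is no substitute for replay.

**Proposition 4.1.** *Consider the linear bandit $o_t=\gamma a_t+\xi_t$, with $r_\gamma(a)=\gamma a$, $\mathcal A=[-1,1]$ and $\mathcal U=[-\frac14,\frac14]$. There is an absolute constant $b>0$ such that, for all $T\ge8$ and $\eta\in[0,1]$, fresh prompts incur $\mathrm{Regret}_T\ge bT^{2/3}$ under some prior on at most two points of $[-1,1]$.*

The priors in the proof satisfy both assumptions, with $B=2$ and $\rho=1$.

Next, consider pricing with two demand lines $\alpha_i-\beta_ia$, $i\in\{0,1\}$, where $\beta_i>0$. Demand is observed with $\mathcal N(0,\sigma^2)$ noise, and both lines have positive prior probability. Suppose that the optimal prices $y_i=\alpha_i/(2\beta_i)$ lie in the compact price interval, that $y_0<y_1$, and that the lines cross at $\bar a\in(y_0,y_1)$. Define
$$\chi=\frac{|\beta_1-\beta_0|\,(\bar a-y_0)(y_1-\bar a)}{\sigma\,(y_1-y_0)} .$$

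**Proposition 4.2.** *For $\xi\sim\mathcal N(0,1)$, the equation $\mathbb E\log|1+\chi\xi|=0$ has a unique positive root $\chi^*$. Under fresh prompts in this pricing problem:*

*(a) If $\chi<\chi^*$, there are $b,s,\eta_0>0$, depending on the instance and the prior, such that*
$$\mathrm{Regret}_T\ge b\min\{T,\eta^{-s}\}\quad\text{for all }T\text{ and all }\eta\in[0,\eta_0].$$

*(b) If $\chi>\chi^*$, $\eta=0$ and the first price differs from $\bar a$, then $\sup_T\mathrm{Regret}_T<\infty$.*

Numerically, $\chi^*\approx1.556$. Near $\bar a$, each observation multiplies the distance to $\bar a$ by about $|1+\chi\xi|$. Weak observations shrink this distance, and strong ones enlarge it. Holding a price for $n$ rounds replaces $\chi$ by $\chi\sqrt n$, which is the amplification behind Theorem 3.1.

The pricing example of Wang et al. (2024) has $\chi=0.2$. Its failure therefore persists for every prior weight in $(0,1)$. On this fixed instance, take $\eta=e^{-\log^2T}$. Fresh prompts then have regret $\Omega(T)$, while plain replay has regret $O(\sqrt T\log^5T)$.

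## 5 Conclusion

In the linear-Gaussian problems studied here, the ideal outcome of squared-loss pre-training suffices for $\tilde O(\sqrt T)$ Bayesian regret. Its incomplete learning can be removed by replaying old prompts and adding a vanishing perturbation.

The analysis assumes the exact posterior mean. A trained network may not reproduce the small responses that replay amplifies, and we prove no guarantee in terms of its training error. Such a guarantee, and extensions to non-Gaussian observations and nonparametric rewards, are left open.

## Appendix A: Related Works

**Pre-trained transformers for decision making.** Lee et al. (2023), Lin et al. (2023) and Poddar et al. (2026) obtain regret guarantees by showing that the model imitates an algorithm that already explores, such as posterior sampling. Posterior averaging, its linear-regret examples and the view of model error as noise come from Wang et al. (2024).

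**Incomplete learning.** The failure of myopic rules is classical (Lai and Robbins, 1982; Harrison et al., 2012). Regret $\tilde O(\sqrt T)$ is attainable through deliberate price dispersion (den Boer and Zwart, 2014; Keskin and Zeevi, 2014), and through optimism or posterior sampling (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014; Wang et al., 2021). Theorem 3.1 reaches this order using only a point predictor's answers.

Two lines of work are closest in spirit. Keskin and Zeevi (2018) study limited memory as a remedy for incomplete learning. Kannan et al. (2018), Bastani et al. (2021) and Raghavan et al. (2023) show that greedy rules, including batched ones, succeed when contexts are diverse or randomly perturbed. Those bounds are polynomial in the inverse of the diversity parameter, whereas ours is polylogarithmic in $1/\eta$.

**Techniques.** We borrow several ideas.

- Identity (2) is related to the regret decomposition of Russo and Van Roy (2014).
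- Replaying past policies resembles the policy cover of Agarwal et al. (2020), which also uses exploration bonuses.
- The determinant argument is standard (Abbasi-Yadkori et al., 2011), and the weights in (1) resemble those of He et al. (2022).
- Counting zeros of Gaussian mixtures by Jensen's formula follows Polyanskiy and Wu (2020).
- Small powers are standard Lyapunov functions for multiplicative noise (Khasminskii, 2012).

## Appendix B: Problem Examples

After rescaling, the following problems satisfy Assumption 2.1 when the noise is Gaussian, all quantities are bounded, and the contexts satisfy condition 2.

**Linear bandits.** Take $\Phi=\psi=a$ on any convex body. On the unit ball with $|\gamma|=1$, we have $a^*=\gamma$. The regret of $\bar a$ is then $1-|\bar a|^2=\mathbb E|a^*-\bar a|^2$, so Assumption 2.2 holds with $\rho=1$.

**Contextual pricing.** For demand $\gamma_1^\top x-(\gamma_2^\top x)a$ with $\gamma_2^\top x\ge0$, take $\Phi\propto(x,-ax)$ and $c\propto a$. Then $q=2$ and $D=3$. If the optimal prices are interior, the regret of $a$ is $(\gamma_2^\top x)(a-a^*)^2$. Assumption 2.2 then holds whenever the possible slopes at each context are within a factor $\rho$ of each other. The pricing experiment of Wang et al. (2024) has $\rho=21$.

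Their mixture of linear and square demands satisfies Assumption 2.1 after adding quadratic context features. So does multi-product linear demand with concave revenue.

**Myopic pricing.** Without contexts and with interior optima, the myopic Bayesian price is $\mathbb E[\beta a^*\mid P]/\mathbb E[\beta\mid P]$. This is posterior averaging under the prior reweighted by the slope $\beta$. If $0<\beta_{\min}\le\beta\le\beta_{\max}$, Theorem 3.1 therefore applies to replay of the myopic rule, with an extra factor $\beta_{\max}/\beta_{\min}$.

## Appendix C: Proofs

In Sections C.1–C.4, $C$ denotes an absolute constant that may change from line to line.

### C.1 A posterior mean cannot oscillate often

**Lemma C.1.** *Let $(Y,Z)\in\mathbb R^d\times\mathbb R$ satisfy $|Y|\le B$ and $|Z|\le z_0$. Let $S=Z+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $(Y,Z)$, and put $m(s)=\mathbb E[Y\mid S=s]$. Let $h$ be a polynomial of degree at most $q$ whose coefficients have absolute sum $\|h\|_1$, and let $f=h\circ m$. Then*
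$$f'(s)=\langle\nabla h(m(s)),\mathrm{Cov}(Y,Z\mid S=s)\rangle,$$
*and for every $R>0$,*
$$\mathbb E\big[|f'(S)|\,\mathbf 1\{|f(S)|\le R\}\big]\le CR\Big(q\log\big(B(2+z_0)\big)+\log\big(1+\|h\|_1/R\big)\Big).$$

*Proof.* Let $\varphi$ be the standard normal density. The density of $S$ is $\pi(s)=\mathbb E\varphi(s-Z)$, and $\pi(s)m(s)=\mathbb E[Y\varphi(s-Z)]$. Differentiation gives the formula for $f'$.

Both $\pi$ and $\pi m$ extend to entire functions, and $|\varphi(s-Z)|\le e^{(\mathrm{Im}\,s)^2/2}$. Thus for real $|b|\le R$, the function $F_b=\pi^q(f-b)$ is entire, with
$$|F_b(s)|\le(\|h\|_1+R)\,B^q\,e^{q(\mathrm{Im}\,s)^2/2}.$$

For $i\in\mathbb Z$, let $s_i$ maximize $\pi$ on $[i,i+1]$, and write $\pi_i=\pi(s_i)$. Let $n_i(b)$ count the solutions of $f=b$ in this interval. Apply Jensen's formula on the disc of radius $e$ about $s_i$. Each zero within distance 1 contributes at least 1, so for $b\ne f(s_i)$,
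$$n_i(b)\le q\Big(4+\log\frac B{\pi_i}\Big)+\log\frac{\|h\|_1+R}{|f(s_i)-b|}.$$
For every real $b_0$, we have $\int_{-R}^R\log(R/|b_0-b|)\,db\le2R$. The change-of-variables formula therefore gives
$$\int_i^{i+1}|f'|\,\mathbf 1\{|f|\le R\}\,ds=\int_{-R}^Rn_i(b)\,db\le2R\Big(q\Big(5+\log\frac B{\pi_i}\Big)+\log\Big(1+\frac{\|h\|_1}R\Big)\Big).$$

It remains to multiply by $\pi_i$ and sum over $i$. First, $\sum_i\pi_i\le\int(\pi+|\pi'|)\le2$. Second, the inequality $x\log(w/x)\le w$ with $w=(1+|i|)^{-2}$ gives
$$\sum_i\pi_i\log\frac1{\pi_i}\le3+2\sum_i\pi_i\log(1+|i|)\le C\log(2+z_0).$$
The last step uses $\pi_i\le\mathbb E\sup_{s\in[i,i+1]}\varphi(s-Z)$ and $\log(1+|i|)\le\log(1+z_0)+|i-Z|$. ∎

### C.2 A covered answer has small regret

Let $(X,u)$ be a test pair, drawn like $(X_t,u_t)$ and independent of $\gamma$ and the whole run. Within an epoch, write
$$y=a^*(X,\gamma),\qquad A_k=A_k(X,u),\qquad\Delta_k=r_\gamma(X,y)-r_\gamma(X,A_k)\in[0,2].$$
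Rewards are $B^3$-Lipschitz in the action, and actions have norm at most $B$. Jitter therefore changes a reward by at most $\iota:=2B^4\eta$.

Fix a sweep $k<K$ that ends by time $T$. For its rounds $t$, put
$$\psi_t=\psi(X_t,a_t),\qquad V=\sum_t\psi_t\psi_t^\top,\qquad W=V+\lambda I,\qquad\lambda=\Lambda^{-8}.$$
Let $\mathcal G$ be generated by the history before the sweep, the contexts and actions of the sweep, and $(X,u)$. Let $\mathcal F$ also include the observations of the sweep. Because the prompts are frozen, the noises of the sweep are independent standard Gaussians given $\mathcal G$ and $\gamma$.

**Lemma C.2.** *For every $\mathcal G$-measurable $R\ge1/T$,*
$$\mathbb E\big[\Delta_{k+1}\mathbf 1\{|\psi(X,A_{k+1})|_{W^{-1}}\le R\}\big]\le Cq\sqrt p\,L^{3/2}\,\mathbb E\min\{R,1\}+\iota .$$

*Proof.* The event $\{R>1\}$ contributes at most $2\mathbb P(R>1)$, so we may assume $R\le1$. Write $A=A_{k+1}$, and let $\mathcal E\in\mathcal F$ be the event in the statement.

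*Step 1: the regret is bounded by a trace.* Put $Y=(1-\eta)y+\eta u$, so that $A=\mathbb E[Y\mid\mathcal F]$. By concavity,
$$\Delta_{k+1}\le\iota+\langle\nabla_ar_\gamma(X,A),Y-A\rangle.$$
Taking conditional expectations gives
$$\mathbb E[\Delta_{k+1}\mid\mathcal F]\le\iota+\operatorname{tr}Q,\qquad Q=\nabla_a\psi(X,A)\,\mathrm{Cov}(Y,\gamma\mid\mathcal F).$$
Here $Q$ is a $p\times p$ matrix with $\|Q\|\le B^4$. We compute its trace in an orthonormal eigenbasis of $V$.

*Step 2: eigenvalues below $\lambda$.* Let $e$ be such an eigenvector, and put $h_e(a)=\langle e,\psi(X,a)\rangle$. Then
$$|e^\top Qe|\le B^2\sum_{l=1}^d|\partial_lh_e(A)|,$$
and on $\mathcal E$ we have $|h_e(A)|\le\sqrt{2\lambda}$.

Fix the run, $X$, and all coordinates of $u$ except the $l$-th. The $l$-th coordinate of $A$ is then uniform on an interval of length $\eta/B$. A nonconstant univariate polynomial of degree at most $q$ takes each value at most $q$ times. Hence
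$$\mathbb E\big[|\partial_lh_e(A)|\,\mathbf 1\{|h_e(A)|\le\sqrt{2\lambda}\}\big]\le2q\sqrt{2\lambda}\,B/\eta .$$
Together, these directions contribute at most $3pdqB^3\Lambda^{-4}/\eta\le1/T$ to $\mathbb E[\mathbf 1_{\mathcal E}\operatorname{tr}Q]$.

*Step 3: reduction to one direction.* Let $E$ be the span of the remaining eigenvectors. We may assume $E\ne\{0\}$, and we take powers of $V$ on $E$. Let $g$ be the projection onto $E$ of an independent standard Gaussian vector. Define
$$\zeta_g=(V^{-1/2}g)^\top Q\,V^{1/2}g,\qquad h_g(a)=\langle V^{-1/2}g,\psi(X,a)\rangle .$$
The remaining part of the trace equals $\mathbb E_g\zeta_g$.

Since $\|V\|\le TB^4$, we have $|\zeta_g|\le\Lambda^6|g|^2$, and so $\mathbb E_g\zeta_g^2\le\Lambda^{14}$. On $\mathcal E$, the variable $h_g(A)$ is centered Gaussian in $g$ with variance at most $2R^2$. It exceeds $R'=8\sqrt L\,R$ in absolute value with probability at most $2\Lambda^{-16}$. By Cauchy–Schwarz,
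$$\mathbb E[\mathbf 1_{\mathcal E}\zeta_g]\le\frac1T+\mathbb E\big[|\zeta_g|\,\mathbf 1\{|h_g(A)|\le R'\}\big]. \tag{3}$$

*Step 4: a scalar Gaussian channel.* Condition on $\mathcal G$ and $g$, and set $\alpha_t=\langle V^{-1/2}g,\psi_t\rangle/|g|$. Then
$$\sum_t\alpha_t^2=1,\qquad\sum_t\alpha_t\psi_t=V^{1/2}g/|g|.$$
Append an independent standard normal $\xi'_t$ to each observation of the sweep. This does not change the posterior. Given $\gamma$, the stacked vector $O=(o_t,\xi_t')_t$ is Gaussian with identity covariance.

With $c_t=c(X_t,a_t)$, let $S$ be the coordinate of $O$ along the unit vector
$$\Big(\alpha_tc_t,\ \alpha_t\sqrt{1-|c_t|^2}\Big)_t,$$
and let $O^\perp$ be the orthogonal component of $O$. Then
$$S=Z+\xi,\qquad Z=\langle V^{1/2}g,\gamma\rangle/|g|,$$
where $\xi$ is standard normal and independent of $(\gamma,O^\perp)$.

Condition also on $O^\perp$, and apply Lemma C.1 with $h=h_g$ and threshold $R'$. In its notation, $m(S)=A$ and $f'(S)=\zeta_g/|g|$. Moreover, $|Z|\le\Lambda$, $\|h_g\|_1\le\Lambda^5|g|$ and $R'\ge1/T$. The last expectation in (3) is therefore at most
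$$C\,\mathbb E\big[R'\,|g|\,\big(qL+\log(1+|g|)\big)\big]\le Cq\sqrt p\,L^{3/2}\,\mathbb ER .$$
The two terms $1/T$ are absorbed because $R\ge1/T$. ∎

### C.3 Proof of Theorem 3.1

For plain replay, define $N_k$, $\nu_k$ and familiarity by (1) with $w_k\equiv1$. The next two lemmas hold for both procedures.

**Lemma C.3.** *In each complete epoch and at each $(x,u)$, at least $K/2$ answers are familiar.*

*Proof.* We have $\det N_{k+1}=(1+w_k\nu_k)\det N_k$. If $\nu_k>1$, then $w_k\nu_k\ge1$, so the determinant at least doubles. On the other hand,
$$\det N_{K+1}/\det N_1\le(1+KB^2\Lambda^{10})^D\le\Lambda^{13D}.$$
At most $13DL/\log2\le K/2$ answers are thus unfamiliar. ∎

**Lemma C.4.** *Every prompt $P_k$ stored by time $T$ in epoch $n$ satisfies*
$$\mathbb E\big[\Delta_k\min\{1,1/\nu_k\}\big]\le\varepsilon_n:=C\big(qpL^{3/2}n^{-1/2}+\iota\big),$$
*where $\nu_k$ is evaluated at the test pair.*

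*Proof.* Since $v$ contains the constant monomial, $\nu_1\ge\Lambda^{10}$. This settles the first prompt. Consider $P_{k+1}$, and let $W$ be the matrix of sweep $k$. Put
$$\ell_j=|\psi(X,A_j)|^2_{W^{-1}},\qquad R_0^2=T^{-2}+\sum_{j\le k}w_j\ell_j .$$
The variable $R_0$ is $\mathcal G$-measurable. Write $M=M(X)$. Since $v_{k+1}v_{k+1}^\top\preceq\nu_{k+1}N_{k+1}$,
$$|\psi(X,A_{k+1})|^2_{W^{-1}}\le\nu_{k+1}\operatorname{tr}\big(M^\top W^{-1}MN_{k+1}\big)\le\nu_{k+1}R_0^2. \tag{4}$$
Here we used $\Lambda^{-10}DB^2/\lambda\le T^{-2}$.

We next bound $R_0$. Given the history before the sweep, the vectors $\psi_t$ are independent, and they are identically distributed within each slot. Let $\psi'_j$ be a fresh draw from the law of slot $j$. Write $W_t=W-\psi_t\psi_t^\top$ and $\phi(z)=z/(1+z)$. For $t$ in slot $j$, the Sherman–Morrison formula gives
$$\mathbb E|\psi_t|^2_{W^{-1}}=\mathbb E\phi\big(|\psi_t|^2_{W_t^{-1}}\big)=\mathbb E\phi\big(|\psi'_j|^2_{W_t^{-1}}\big)\ge\mathbb E\phi\big(|\psi'_j|^2_{W^{-1}}\big)\ge\tfrac12\mathbb E\big[w_j\min\{1,\ell_j\}\big].$$
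The last step holds because slot $j$ plays its own answer with probability at least $w_j$. Since $\sum_t|\psi_t|_{W^{-1}}^2\le p$, we obtain
$$\sum_{j\le k}\mathbb E\big[w_j\min\{1,\ell_j\}\big]\le2p/n .$$

If $n\ge p$, then $w_j\ge\sqrt{p/n}$, and so $\mathbb P(\max_j\ell_j>1)\le2\sqrt{p/n}$. Splitting on this event and using Jensen's inequality,
$$\mathbb E\min\{R_0,1\}\le2\sqrt{p/n}+1/T+\sqrt{2p/n}\le5\sqrt{p/n}. \tag{5}$$
For $n<p$, the final bound is trivial.

Finally, for every $\nu>0$,
$$\min\{1,1/\nu\}\le\sum_{i\ge0}4^{1-i}\mathbf 1\{\nu\le4^i\}.$$
By (4), Lemma C.2 with $R=2^iR_0$ applies to the $i$-th term. Together with (5), this gives
$$\mathbb E\big[\Delta_{k+1}\min\{1,1/\nu_{k+1}\}\big]\le\sum_{i\ge0}4^{1-i}\big(C2^iqpL^{3/2}n^{-1/2}+\iota\big)\le\varepsilon_n .\qquad∎$$

*Proof of Theorem 3.1.* We bound the expected regret of one round in epoch $n$. In the first epoch it is at most $2\le C\varepsilon_1$, so assume $n\ge2$. The pair $(X_t,u_t)$ is independent of $\gamma$ and of all stored prompts, so it can serve as the test pair.

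(a) Since $w_j\le\min\{1,1/\nu_j\}+\sqrt{p/n}$, the slot's own answer contributes at most
$$\mathbb E[w_j\Delta_j]\le\varepsilon_n+2\sqrt{p/n}.$$
By Lemma C.3, the fallback selects each familiar answer of the previous epoch with probability at most $2/K$. Gaps are nonnegative, so Lemma C.4 bounds its contribution by $2\varepsilon_{n/2}$. The round costs at most $C\varepsilon_n$.

(b) For a prompt $P$, let $s(P)=\omega(X)\,|y-\texttt{Alg}^*(P,X)|^2$. Let $P$ be the prompt in use, and let $P_1,\dots,P_K$ be the prompts of the previous epoch.

The event $\{\nu_k\le1\}$ is determined by $(P_k,X,u)$, and $P_k$ is a prefix of $P$. Conditional expectation minimizes squared error. Combining this with Assumption 2.2 and Lemma C.4,
$$\mathbb E\big[s(P)\mathbf 1\{\nu_k\le1\}\big]\le\mathbb E\big[s(P_k)\mathbf 1\{\nu_k\le1\}\big]\le\varepsilon_{n/2}+\iota .$$
Summing over $k$ and using Lemma C.3 gives $\mathbb Es(P)\le2(\varepsilon_{n/2}+\iota)$. By the upper bound in Assumption 2.2, the round costs at most $\rho\,\mathbb Es(P)+\iota\le C\rho\varepsilon_n$.

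A round $t$ in epoch $n$ satisfies $t\le2nK^2$. Hence
$$\varepsilon_n\le C\big(qpDL^{5/2}t^{-1/2}+B^4\eta\big).$$
Summing over $t\le T$ proves both parts. ∎

### C.4 Proof of Proposition 4.1

Put $\tau=T^{-1/3}\le1/2$. If $\eta\ge\tau$, the point mass at $\gamma=1$ gives regret $\eta T\ge T^{2/3}$.

Otherwise, let $\gamma$ be uniform on $\{\pm\theta\}$, where $\theta=b_0\tau$ and $b_0\in(0,1]$. The posterior mean $m_t$ of $a^*=\operatorname{sign}\gamma$ is a martingale. It satisfies $m_t=\tanh z_t$, with $z_1=0$ and $z_{t+1}=z_t+\theta a_to_t$.

Let $U(m)=\sqrt{m^2+\tau^2}$. Since $|a_t|\le|m_t|+\tau$,
$$|m_{t+1}-m_t|\le\sqrt2\,\theta|o_t|\,U(m_t).$$
Consider the remainder $U(m_{t+1})-U(m_t)-U'(m_t)(m_{t+1}-m_t)$.

- If $\theta|o_t|\le1/4$, then $U\ge U(m_t)/2$ between the two points. Since $U''=\tau^2/U^3$, the remainder is at most $8\tau\theta^2o_t^2$.
- Otherwise, the remainder is at most $4\le256\,\theta^3|o_t|^3$.

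The expected remainder is thus at most $C\tau\theta^2$. By the martingale property, for $t\le T$,
$$\mathbb E|m_t|\le\mathbb EU(m_t)\le\tau+CT\tau\theta^2\le\tfrac12+Cb_0^2.$$
This is at most $3/4$ for a small absolute constant $b_0$. Each round then costs $\theta(1-\mathbb E[m_ta_t])\ge\theta/4$. ∎

### C.5 Proof of Proposition 4.2

Constants in this proof may depend on the instance and the prior.

*The threshold.* For $\mu>0$, put $G(\mu)=\mathbb E\log|\mu+\xi|-\log\mu$, so that $G(1/\chi)=\mathbb E\log|1+\chi\xi|$. The derivative of $\mathbb E\log|\mu+\xi|$ is the Dawson-type integral
$$J(\mu)=e^{-\mu^2/2}\int_0^\mu e^{t^2/2}\,dt,\qquad J'=1-\mu J.$$
Hence $G'=-J'/\mu$. The function $J$ is positive and tends to 0 at both ends of $(0,\infty)$. At any critical point, $J''=-J<0$, so there is exactly one. Thus $G$ first decreases from $+\infty$ and then increases to its limit 0. It follows that $\mathbb E\log|1+\chi\xi|$ is negative below a unique $\chi^*$ and positive above it.

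*The dynamics.* Let $z$ be the posterior log-odds of line 1, shifted so that $z=0$ corresponds to the posterior average $\bar a$. Let $\delta(z)$ be the difference of the two mean demands at the posterior average, divided by $\sigma$. This function is smooth, bounded and strictly monotone, with $\delta(0)=0$ and $|\delta'(0)|=\chi$.

Suppose that line 1 is true; the other case follows by replacing $z$ with $-z$. Without jitter, the update is
$$z^+=z+\delta(z)\xi+\delta(z)^2/2.$$
For each $s\in(-1,1)$, it follows that
$$\mathbb E|z^+/z|^s\to\mathbb E|1+\chi\xi|^s\quad\text{as }z\to0. \tag{6}$$
The right side equals 1 at $s=0$, where its derivative in $s$ is $\mathbb E\log|1+\chi\xi|$.

*Part (a).* By (6), there are $s\in(0,1)$ and $z_0>0$ such that $\mathbb E|z^+|^s\le|z|^s$ for $|z|\le z_0$. Choose $z_0$ and $\eta_0$ small enough that every round with $|z|\le z_0$ incurs regret bounded away from zero.

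Jitter changes $\delta$ by $O(\eta)$. By subadditivity of $|\cdot|^s$, the jittered update satisfies
$$\mathbb E|z^+|^s\le|z|^s+C\eta^s\qquad(|z|\le z_0).$$
Starting from $|z|\le4^{-1/s}z_0$, optional stopping bounds the probability of leaving $[-z_0,z_0]$ within $n$ rounds by $1/4+Cn\eta^s$.

If the initial $z$ is zero, the process starts in this smaller interval. Otherwise, the first Gaussian update reaches it with probability bounded below, uniformly over small $\eta$. The first round also has Bayesian regret bounded below. Taking $n$ to be the smaller of the remaining horizon and a small multiple of $\eta^{-s}$ proves (a).

*Part (b).* By (6), there are $s\in(0,1)$ and $\vartheta<1$ such that $\mathbb E|z^+|^{-s}\le\vartheta|z|^{-s}$ for small nonzero $z$. Put $U_1(z)=(|z|^{-s}-1)_+$. For a small enough $z_0>0$,
$$\mathbb EU_1(z^+)\le U_1(z)-1\qquad(0<|z|\le z_0).$$
For $|z|>z_0$, the quantity $|\delta(z)|$ is bounded above and away from zero. The density of $z^+$ on $[-1,1]$ is then at most $Ce^{-z/2}$, so $\mathbb EU_1(z^+)\le Ce^{-z/2}$.

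For every $z$, we also have
$$\mathbb Ee^{-z^+/2}=e^{-z/2}e^{-\delta(z)^2/8}.$$
For a large enough constant $C_0$, the function $U(z)=U_1(z)+C_0e^{-z/2}$ therefore satisfies
$$\mathbb EU(z^+)\le U(z)-\min\{1,e^{-z/2}\}\qquad(z\ne0).$$
The process starts at a nonzero point and almost surely never hits zero. Summing gives $\sum_t\mathbb E\min\{1,e^{-z_t/2}\}<\infty$.

The regret of a round is $\beta_1(y_1-y_0)^2$ times the square of the posterior probability of line 0. This is at most $C\min\{1,e^{-z_t/2}\}$, which proves (b). ∎
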